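# THE COMPLEXITY OF PIECEWISE-LINEAR TRUST REGION METHODS WITHOUT SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

## Abstract

Meyer's trust region method for linearly constrained convex optimization builds a separable model from function values on the coordinate axes. We ask what it does when nothing is assumed about derivatives. We treat the two-segment model, with the one test that uses a gradient replaced by a sufficient decrease test. For every Lipschitz convex objective bounded below on the feasible set, a separable criticality measure falls below $\varepsilon$ after a number of linear programs that is polynomial in $1/\varepsilon$ for fixed dimension $n$. For fixed algorithm parameters the worst-case degree of this polynomial is $\Theta(n)$, and this order is attained by smooth objectives on series-parallel networks. If the only constraints are bounds, the degree is $\log n/\log(1/\rho_0)+O(1)$, where $\rho_0$ is the acceptance threshold. It is again at least linear in $n$ if the two-segment model is replaced by the exact separable approximation. Accumulation points are optimal for all linear constraints and all linear perturbations of the objective if and only if every subdifferential of the objective is a box.

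## 1. Introduction

We study the problem

$$\text{(NLP)}\qquad \min_x\ f(x)\quad s.t.\quad x\in X:=\{x \mid Ax\le b\},$$

where $f:\Re^n\to\Re$ is convex and need not be differentiable. At a feasible point $x$, the method of [Meyer 85] uses the functions

$$h(d):=f(x+d)-f(x),\qquad s(d):=\sum_{j=1}^n h(d_je^j),$$

where $e^j$ is the $j$th unit vector. It minimizes a piecewise-linear interpolant $\tilde h$ of $s$ over a trust region, and accepts the step $d$ only if the *improvement ratio* $h(d)/\tilde h(d)$ exceeds a threshold $\rho_0$.

The model requires only function values, but its analysis in [Meyer 85] rests on differentiability. For a general convex $f$ the ratio may be poor at many radii, however small. Our question is whether convexity alone limits the number of such radii, and hence the running time. Progress will be measured by

$$\chi(x):=-\min\{s(d)\mid x+d\in X,\ \|d\|_\infty\le1\}.$$

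This is the usual trust region criticality measure, with $s$ in place of the linearization. Under bound constraints it is the sum of the improvements available from changing each variable alone by at most 1. For differentiable or separable $f$ it vanishes only at optimal points. It is not the optimality gap, and section 4 shows that no bound on the gap is possible in this generality.

Sections 2 and 3 show that the two-segment method, with a derivative-free first test, reaches $\chi<\varepsilon$ in polynomially many iterations for Lipschitz $f$ and fixed $n$. The degree is $O(n)$ for general constraints and $\log n/\log(1/\rho_0)+O(1)$ for bounds. Section 4 identifies the objectives for which the limit is always optimal. Section 5 shows that both degrees are correct, the first up to a constant factor and the second up to an additive constant. (These constants depend on the parameters of the algorithm.) Section 6 shows that a more accurate model can be much slower, and that a safeguard removes the dimension from the exponent.

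The closest earlier results are the convergence theorems of [Meyer 85] for differentiable and max-type objectives, and of [Meyer 79] for separable ones. Convergence of more general nonsmooth trust region methods is studied in [Dennis, et al 95] and [Liuzzi, et al 19]. The complexity bounds of [Cartis, et al 11] and [Garmanjani, et al 16] use smoothness, a known composite structure, or a smoothing function, and their exponents do not depend on $n$. The recent bounds of [Diouane, et al 26] weaken the smoothness hypothesis but retain differentiability. We know of no earlier bound for a ratio test applied to the axis model of an arbitrary Lipschitz convex function.

Several ingredients are borrowed. The sufficient decrease test is standard in direct search [Kolda, et al 03]. Counting bad scales by means of a monotone quantity is the principle of quantitative differentiation [Cheeger 12]. The box condition is closely related to the regularity hypothesis of [Tseng 01] for coordinate descent.

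## 2. Slopes and the improvement ratio

Throughout, $m>1$ and $\rho_0\in(0,1)$ are fixed, and a *power of $m$* means an integer power. In this section $x\in X$ is also fixed. Let $\tilde h$ be the separable function that interpolates $h$ on each axis at $-\alpha,0,\alpha$. Then $s\le\tilde h$ on the trust region of the linear program

$$PL(x,\alpha)\qquad \min_d\ \tilde h(d)\quad s.t.\quad x+d\in X,\quad \|d\|_\infty\le\alpha .$$

Denote its optimal value by $\tilde h^*(\alpha)$, and define the *predicted rate* $\sigma(\alpha):=-\tilde h^*(\alpha)/\alpha\ge0$.

It is convenient to work with the $2n$ *half-axes*. We put $e^{n+j}:=-e^j$ and

$$c_k(t):=h(te^k)/t\qquad(t>0,\ k=1,\dots,2n).$$

Each *slope* $c_k$ is continuous and nondecreasing. A step $d$ at radius $\alpha$ has *weights* $a_k:=\max\{d\cdot e^k,0\}/\alpha\in[0,1]$, at most $n$ of which are nonzero, and

$$d=\alpha\sum_k a_ke^k,\qquad \tilde h(d)=\alpha\sum_k a_kc_k(\alpha).$$

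We let $G>0$ be a bound on all $|c_k(t)|$ for $0<t\le1$. Note that $\chi(x)\le nG$.

**Lemma 1:**

(a) If $0<\beta\le\alpha$ and the $a_k$ are the weights of a solution of $PL(x,\alpha)$, then $\sum_k a_k[c_k(\alpha)-c_k(\beta)]\le\sigma(\beta)-\sigma(\alpha)$.

(b) For $\alpha\le1$, we have $\chi(x)-2nG\alpha\le\sigma(\alpha)\le nG$.

(c) For every $d$ and every $M\ge n$, we have $h(d)\le s(Md)/M$.

Pf: (a) The same weights give a feasible step at radius $\beta$, so $\sigma(\beta)\ge-\sum a_kc_k(\beta)$.

(b) The upper bound is immediate. Let $a_k$ be the weights, at radius 1, of a step attaining $\chi(x)$. Summing over the positive weights, we have $\chi(x)=-\sum a_kc_k(a_k)$ and $\sigma(\alpha)\ge-\sum a_kc_k(\alpha)$. The difference $a_k[c_k(\alpha)-c_k(a_k)]$ is nonpositive if $a_k\ge\alpha$, and is at most $2G\alpha$ otherwise.

(c) The vector $d$ is a convex combination of $0$ and the points $Md_je^j$, each of the latter having coefficient $1/M$. ∎

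We say that the radius $\alpha$ *fails* if $\sigma(\alpha)>0$ and some solution $d$ of $PL(x,\alpha)$ has $h(d)/\tilde h(d)\le\rho_0$. The main lemma shows that only $O(n)$ powers of $m$ can fail while the predicted rate remains nearly constant. The reason is that each failure forces some slopes to increase, and a half-axis whose slope has increased substantially cannot carry much weight in an optimal step. Put

$$\eta:=(1-\rho_0)/4,\qquad N:=24n/(1-m^{-1/2}).$$

**Lemma 2:** Let $\sigma_0>0$. At most $N$ powers $\alpha$ of $m$ fail and satisfy $\sigma_0\le\sigma(\alpha)\le(1+\eta)\sigma_0$.

Pf: Let $\mathcal A$ be a nonempty finite set of such radii, with smallest element $\beta$. Multiplying $f$ by a positive constant, we may assume that $\eta\sigma_0=1$. For $t\ge\beta$ and $u\ge0$ define

$$u_k(t):=c_k(t)-c_k(\beta),\qquad \phi(u):=\sqrt{u/(1+u)} .$$

The nondecreasing function $\phi(u_k(t))$ defines a measure $\mu_k$ on $[\beta,\infty)$ of mass at most 1. Define the *charges*

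$$\omega_k(\alpha):=\int_\alpha^\infty\sqrt{\alpha/t}\;d\mu_k(t).$$

Summing a geometric series under the integral gives $\sum_{\alpha\in\mathcal A}\omega_k(\alpha)\le1/(1-m^{-1/2})$ for each of the $2n$ half-axes. It therefore suffices to prove that $\sum_k\omega_k(\alpha)\ge1/12$ for each $\alpha\in\mathcal A$.

Fix such an $\alpha$ and a solution $d$ with ratio at most $\rho_0$. By Lemma 1(a), its weights satisfy

$$\sum_k a_ku_k(\alpha)\le1. \tag{1}$$

Choose $g\in\partial h(d)$, and put

$$\Lambda:=(g\cdot d-h(d))/\alpha,\qquad v_k:=g\cdot e^k-c_k(\alpha).$$

The subgradient inequality reads $h(y)\ge g\cdot y-\alpha\Lambda$. Taking $y=0$ gives $\Lambda\ge0$, and taking $y=te^k$ gives

$$u_k(t)-u_k(\alpha)\ge v_k-\alpha\Lambda/t. \tag{2}$$

In particular $v_k\le\Lambda$, by the choice $t=\alpha$. Since the ratio is at most $\rho_0$,

$$\sum_k a_kv_k=\Lambda+\frac{h(d)-\tilde h(d)}{\alpha}\ge\Lambda+(1-\rho_0)\sigma(\alpha)\ge\Lambda+4 .$$

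Let $J:=\{k\mid v_k>2u_k(\alpha)\}$. By (1), the remaining indices contribute at most 2 to this sum, so

$$\sum_{k\in J}a_kv_k\ge\Lambda+2. \tag{3}$$

For $k\in J$, put $t:=2\alpha\Lambda/v_k\ge2\alpha$, $u:=u_k(\alpha)$ and $u':=u_k(t)$. By (2), $u'\ge u+v_k/2$, so $u'\ge2u$ and $u'\ge v_k/2$. Hence

$$\phi(u')-\phi(u)\ge\frac{\phi(u')^2-\phi(u)^2}{2\phi(u')}=\frac{u'-u}{2\phi(u')(1+u)(1+u')}\ge\frac{\phi(u')}{4(1+u)} .$$

Now $a_k(1+u)\le2$ by (1), and $\phi(u')\ge\phi(v_k/2)\ge\sqrt{v_k/(\Lambda+2)}$. It follows that

$$\omega_k(\alpha)\ge\sqrt{\alpha/t}\,[\phi(u')-\phi(u)]\ge\sqrt{\frac{v_k}{2\Lambda}}\cdot\frac{a_k}{8}\sqrt{\frac{v_k}{\Lambda+2}}\ge\frac{a_kv_k}{8\sqrt2\,(\Lambda+2)} .$$

Summing over $J$ and using (3) gives $\sum_k\omega_k(\alpha)\ge1/(8\sqrt2)>1/12$. ∎

With general constraints, a half-axis may leave the optimal step and return at a smaller radius. Under bound constraints this cannot happen, and a much better count is available.

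**Lemma 3:** Let $X$ be a product of intervals, let $M$ be the least power of $m$ exceeding $n$, and let $0<\sigma_0\le nG$. In any geometric progression with ratio $M$, the number of failing radii $\alpha\le1$ with $\sigma(\alpha)\ge\sigma_0$ is at most

$$6n+1+\frac{\log\big(nG/((1-\rho_0)\sigma_0)\big)}{\log(1/\rho_0)} .$$

Pf: Let $D_k\in[0,\infty]$ be the distance from $x$ to the bound in the direction $e^k$. Any solution of $PL(x,\alpha)$ has $a_k=\min\{1,D_k/\alpha\}$ if $c_k(\alpha)<0$, and $a_k=0$ if $c_k(\alpha)>0$. The function

$$F(\alpha):=\sum_{k:\,D_k\ge\alpha}\max\{-c_k(\alpha),0\}$$

is nonincreasing, and $F(\alpha)\le nG$ for $\alpha\le1$.

Call $\alpha$ *exceptional* if, for some $k$, either $c_k(\alpha)\le0<c_k(M\alpha)$ or $\alpha/M<D_k<M\alpha$. Each $k$ makes at most three members of the progression exceptional, so there are at most $6n$ of them.

Suppose that $\alpha$ fails and is not exceptional, and let $d$ be a solution with ratio at most $\rho_0$. Every half-axis is either *far* ($D_k\ge M\alpha$) or *near* ($D_k\le\alpha/M$). Let $E\ge0$ be the sum of $-a_kc_k(\alpha)$ over the near ones, so that $\sigma(\alpha)=F(\alpha)+E$. By Lemma 1(c),

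$$h(d)/\alpha\le\sum_{k:\,a_k>0}a_kc_k(Ma_k\alpha).$$

A near half-axis has $Ma_k\le1$, so the near terms total at most $-E$. A far half-axis with $a_k>0$ has $c_k(M\alpha)\le0$, and every far half-axis with $c_k(M\alpha)<0$ has $a_k=1$. The far terms therefore total at most $-F(M\alpha)$. Failure now implies

$$F(M\alpha)+E\le\rho_0\,[F(\alpha)+E].$$

This gives $F(M\alpha)\le\rho_0F(\alpha)$. It also gives $E\le\rho_0\sigma(\alpha)$, that is, $F(\alpha)\ge(1-\rho_0)\sigma(\alpha)$. Take the non-exceptional radii being counted in decreasing order. Along them $F$ starts at $(1-\rho_0)\sigma_0$ or more, grows each time by a factor of at least $1/\rho_0$, and never exceeds $nG$. ∎

## 3. A derivative-free trust region algorithm

Algorithm PLTR of [Meyer 85] has two acceptance tests. The first compares $\tilde h^*$ with the optimal value of the linearized problem, and so requires $\nabla f$. We replace it by a sufficient decrease test and keep the remaining steps. Units are chosen so that the threshold radius of PLTR is 1, and we start at that radius.

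**Algorithm PLTR0**

(0) Choose $x^1\in X$, $m>1$, $\tau>0$ and $0<\rho_0<\rho_1<\rho_2<1$. Put $\alpha_1=1$ and $i=1$.

(1) Compute a solution $d$ of $PL(x^i,\alpha_i)$.

(2) If $\tilde h(d)>-\tau\alpha_i^2$, or else if $r:=h(d)/\tilde h(d)\le\rho_0$, *reject* the step: put $x^{i+1}=x^i$ and $\alpha_{i+1}=\alpha_i/m$.

(3) Otherwise *accept* it: put $x^{i+1}=x^i+d$ and

$$\alpha_{i+1}=\begin{cases}\max\{\alpha_i/m,1\}&\text{if } r\le\rho_1,\\ \max\{m\alpha_i,1\}&\text{if } r\ge\rho_2,\\ \max\{\alpha_i,1\}&\text{otherwise.}\end{cases}$$

In either case increase $i$ by 1 and go to (1). ∎

At each new point the algorithm thus tries consecutive powers of $m$, beginning at 1 or above. The exponent in our bounds is

$$p:=\begin{cases}N\log m/\log(1+\eta)&\text{for a general polyhedron } X,\\[2pt] \log(mn)/\log(1/\rho_0)&\text{for a product of intervals.}\end{cases} \tag{4}$$

The first expression is $n$ times a constant depending only on $m$ and $\rho_0$.

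**Lemma 4:** There is a $c>0$, depending only on $n$, $G$ and the parameters in step (0), with the following property. If the algorithm arrives at a point $x$ with slope bound $G$ and $\chi(x)\ge\varepsilon>0$, then it accepts a step from $x$ at a radius of at least $c\,\varepsilon^{p+1}$. This step lowers $f$ by at least $c\,\varepsilon^{p+2}$.

Pf: Put $\alpha_\varepsilon:=\varepsilon/(4nG+2\tau)$, which is less than 1. By Lemma 1(b), every $\alpha\le\alpha_\varepsilon$ satisfies

$$nG\ge\sigma(\alpha)\ge\varepsilon/2\ge\tau\alpha. \tag{5}$$

Such a radius passes the first test, and can be rejected only if it fails. Let $\bar\alpha>\alpha_\varepsilon/m$ be the largest power of $m$ not exceeding $\alpha_\varepsilon$.

The interval $[\varepsilon/2,nG]$ is covered by at most $1+\log_{1+\eta}(2nG/\varepsilon)$ intervals of the kind in Lemma 2. The number of rejected radii not exceeding $\bar\alpha$ is at most $N$ times this. A step is therefore accepted at a radius of at least $\bar\alpha\,m^{-N}(\varepsilon/(2nG))^{p}$.

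For a product of intervals, apply Lemma 3 to $\bar\alpha,\bar\alpha/M,\bar\alpha/M^2,\dots$ with $\sigma_0=\varepsilon/2$. Since $M\le mn$, a step is accepted at a radius of at least $\bar\alpha\,(mn)^{-6n-1}((1-\rho_0)\varepsilon/(2nG))^{p}$.

If the accepted radius $\alpha$ exceeds $\alpha_\varepsilon$, the two tests give a decrease of at least $\rho_0\tau\alpha_\varepsilon^2$. Otherwise (5) gives a decrease of at least $\rho_0\alpha\varepsilon/2$. Since $\varepsilon\le nG$, both are at least $c\,\varepsilon^{p+2}$ for a suitable $c$. ∎

**Theorem 1:** Let $f$ be convex and $G$-Lipschitz in each variable, and let $f(x^1)-\inf_Xf\le\Delta<\infty$. For $0<\varepsilon\le1/2$, Algorithm PLTR0 reaches a point with $\chi<\varepsilon$ after at most

$$C\,\varepsilon^{-(p+2)}\log(1/\varepsilon)$$

linear programs. Here $p$ is given by (4), and $C$ depends only on $n$, $G$, $\Delta$ and the parameters in step (0).

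Pf: Until such a point is reached, Lemma 4 allows at most $\Delta/(c\,\varepsilon^{p+2})$ accepted steps and keeps the radius at or above $c\,\varepsilon^{p+1}$. Each rejection lowers $\log_m\alpha_i$ by 1, and each acceptance raises it by at most $\max\{1,-\log_m(c\,\varepsilon^{p+1})\}$. The bound on the number of rejections follows. ∎

## 4. Objectives for which the limit is optimal

A *box* is a product of compact intervals. The subdifferential of $s$ at 0 is

$$B(x):=\prod_{j=1}^n\,[-f'(x;-e^j),\,f'(x;e^j)],$$

which is the smallest box containing $\partial f(x)$. Since $s$ is convex, $\chi(x)=0$ if and only if $-B(x)$ meets the normal cone of $X$ at $x$. At such a point $\tilde h\ge s\ge0$ for all feasible steps, so the algorithm never leaves it.

**Theorem 2:** Let $f:\Re^n\to\Re$ be convex.

(a) Every accumulation point $\bar x$ of Algorithm PLTR0 satisfies $\chi(\bar x)=0$.

(b) Suppose that every subdifferential of $f$ is a box. Then for every polyhedron $X$, every vector $q$ and every starting point, all accumulation points of the algorithm applied to $f(x)+q\cdot x$ are optimal.

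(c) Suppose that some subdifferential of $f$ is not a box. Then there are a polytope $X$, a vector $q$ and a nonempty open set of starting points from which the algorithm applied to $f(x)+q\cdot x$ stops permanently at a non-optimal point.

Pf: (a) Suppose that $\chi(\bar x)>0$ is attained by the step $\bar d$. For $x\in X$ near $\bar x$, the step from $x$ to $\bar x+\bar d/2$ has norm at most 1. Continuity and convexity then give $\chi(x)\ge\chi(\bar x)/3$ near $\bar x$. A single slope bound $G$ is also valid near $\bar x$. By Lemma 4, every visit to this neighborhood is followed by a decrease in $f$ of at least a fixed positive amount. This contradicts the monotone convergence of $f(x^i)$ to $f(\bar x)$.

(b) A linear term translates the subdifferentials, so they remain boxes. In that case $\chi(\bar x)=0$ is the optimality condition.

(c) We may assume that $\partial f(0)\ne B(0)$, which forces $n\ge2$. Let $s$ be centered at 0. The support functions $f'(0;\cdot)$ and $s'(0;\cdot)$ of the two sets are continuous, so $f'(0;w)<s'(0;w)$ for some $w$ with no zero component. After reflecting some axes we may assume $w>0$. Put $g_j:=f'(0;e^j)$, so that $g\in\partial s(0)$ and $s'(0;w)=g\cdot w$. Choose $\theta$ with $f'(0;w)<\theta<g\cdot w$.

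Extend $w$ to a basis $w,w^2,\dots,w^n$ with $w^2<0$, and let $X$ be the intersection of $[-2,2]^n$ with the cone that this basis generates. Define $q$ by $q\cdot w=-\theta$ and $q\cdot w^j=T$, where $T$ will be large. The origin is not optimal, because $w$ is a feasible descent direction. On the other hand, for large $T$ the vector $g+q$ has positive product with every generator, so $\chi(0)=0$ for the new objective.

Let $c^+(x)$ have components $f(x+e^j)-f(x)$. It is continuous, and $c^+(0)\ge g$. We can therefore find an open ball $U$, with closure in the interior of $X$, on which $-1<x_j<0$ for all $j$ and $c^+(x)\cdot w>\theta$. (Take it near a small positive multiple of $w^2$.)

For $x\in U$, the model at radius 1 is differentiable at $d=-x$, with gradient $c^+(x)+q$. For large $T$ this gradient has positive product with every generator, so $-x$ is the unique solution of $PL(x,1)$. The predicted and actual decreases both equal $q\cdot x+O(1)$, and $q\cdot x\to\infty$ uniformly on $U$ as $T\to\infty$. For large $T$ the step is therefore accepted, and all later iterates equal 0. ∎

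The class in (b) contains the differentiable and the separable convex functions, and is closed under addition. It is larger than the class of sums of these two types. For example, $(|x_1|+|x_2|)^2$ has box subdifferentials, but the jump of its first partial derivative across $x_1=0$ varies with $x_2$.

## 5. Lower bounds

In the examples of this section, the iterates move along a straight valley in steps of a very small length $\delta$. At each larger radius the model prefers a different direction, in which it overestimates the improvement.

**Theorem 3:** Fix the parameters in step (0), and consider either of the following cases.

(a) Let $\ell:=\lceil2/\rho_0\rceil$, $n=K\ell+2$ and $p':=K\log m/\log\ell>1$. The set $X$ consists of the feasible circulations in a certain series-parallel network with $n$ arcs.

(b) Let $X=[-2,2]^n$, $\ell:=n-1$, and let $p'$ be any number with $1<p'<\log(n-1)/\log(1/\rho_0)$.

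Then there are constants $G$ and $\Delta$ such that, for every sufficiently small $\varepsilon$, some infinitely differentiable $f$ satisfying the hypotheses of Theorem 1 makes Algorithm PLTR0 accept at least $\varepsilon^{-p'}/m$ steps before $\chi<\varepsilon$. The same holds for the two-segment form of the original Algorithm PLTR, with initial and threshold radius 1.

Pf: Put $\gamma:=1/p'$, and let $\delta$ be the least power of $m$ with $\delta\ge\varepsilon^{p'}$. We take $\varepsilon$ so small that $m\delta\le1$ and $\tau\delta<1$. Define

$$P(t):=\begin{cases}t&t\le\delta,\\ \delta^\gamma t^{1-\gamma}&t\ge\delta,\end{cases}\qquad H(t):=\frac{(\ell+2)m}{m-1}\max\{t-\delta,0\}.$$The function $P$ is concave with slopes in $[0,1]$, and $H(\alpha)\ge(\ell+2)\alpha$ for $\alpha\ge m\delta$.

We first construct a nonsmooth $f$ and a vector $w$ with the following properties at every point $x=i\delta w$, where $i$ is an integer and $0\le i\delta\le1$:

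(i) For each power $\alpha$ of $m$ in $[m\delta,1]$, the problem $PL(x,\alpha)$ has a unique solution, with value $-\ell P(\alpha)$ and ratio less than $\rho_0$.

(ii) The problem $PL(x,\delta)$ has the unique solution $\delta w$, at which $h=\tilde h=-(\ell+1)\delta$.

(iii) The function $f$ is affine near $x$, and the linearized problem at radius $\delta$ also has value $-(\ell+1)\delta$.

*Case (a).* Two nodes are joined by a direct arc with flow $y$, and by $K$ internally disjoint paths of $\ell$ arcs each, numbered $0,\dots,K-1$. A return arc carries the flow $z\le2$. All flows are nonnegative. Let $w$ be the unit circulation on the direct arc and the return arc.

Let $P_j$ be the piecewise-linear interpolant of $P$ at the points $m^\nu$ with $\nu\equiv j\pmod K$, extended by $P_j(t)=t$ for $t\le0$. It is concave, has slopes in $[0,1]$, and is linear near 0. Writing $u_j$ for the sum of the $\ell$ arc variables of path $j$, set

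$$f:=-(\ell+1)y+H(y-z)-\sum_{j=0}^{K-1}P_j(u_j).$$

At $x=i\delta w$ the paths are empty and $y=z$. The model assigns the following unit costs:

| Change | Unit cost |
|---|---|
| increase the flow on path $j$ | $-\ell P_j(\alpha)/\alpha\ge-\ell$ |
| increase $y$ | $-(\ell+1)+H(\alpha)/\alpha$ |
| decrease $y$ | $\ell+1$ |
| increase $z$ | $0$ |
| decrease $z$ | $H(\alpha)/\alpha\ge0$ |

Let $\alpha=m^\nu\ge m\delta$ and $j\equiv\nu\pmod K$. Then $P_j(\alpha)=P(\alpha)$. Every other interpolant is smaller at $\alpha$, because $P$ is strictly concave there. Put $\pi:=\ell P(\alpha)/\alpha\in(0,\ell]$. The change $d_z$ is the sum of $d_y$ and the path flows, so the table gives

$$\tilde h(d)\ge-\pi d_z\ge-\pi\alpha.$$

Equality holds only for the step that sends $\alpha$ units along path $j$ and the return arc. Its ratio is $P_j(\ell\alpha)/(\ell P(\alpha))$.

With $Q:=m^K$ we have $Q^\gamma=\ell$, and the slope of $P_j$ just to the right of $\alpha$ is

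$$\frac{P(\alpha)}{\alpha}\cdot\frac{Q^{1-\gamma}-1}{Q-1}\le\frac{P(\alpha)}{\ell\alpha}.$$

By concavity $P_j(\ell\alpha)<2P(\alpha)$, so the ratio is less than $2/\ell\le\rho_0$. This proves (i).

At radius $\delta$, both in the model and in the linearization, the direct arc gains $\ell+1$ per unit and no path gains more than $\ell$. This gives (ii) and (iii).

*Case (b).* Number the variables $x_0,\dots,x_\ell$, let $w:=(1,\dots,1)$, and set

$$u:=\sum_{j=1}^{\ell}(x_j-x_0),\qquad f:=-(\ell+1)x_0-P(u)+H(-u/\ell).$$

At $x=i\delta w$, decreasing any one variable raises $f$. Increasing $x_j$ by $\alpha$, for $j\ge1$, changes $f$ by $-P(\alpha)$. Increasing $x_0$ by $\alpha$ changes it by $-\alpha+H(\alpha)$, which equals $-\delta$ for $\alpha=\delta$ and is positive for $\alpha\ge m\delta$.

For $\alpha\ge m\delta$ the unique solution is thus $\alpha(0,1,\dots,1)$, and its ratio is

$$P(\ell\alpha)/(\ell P(\alpha))=\ell^{-\gamma}<\rho_0.$$

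For $\alpha=\delta$ the unique solution is $\delta w$. Since $f$ is affine near $x$ with gradient $-w$, properties (i)–(iii) hold.

*Conclusion.* Started at 0, either algorithm rejects the radii $1,\dots,m\delta$, accepts the step $\delta w$, and resets the radius to 1. This is repeated at least $1/\delta>\varepsilon^{-p'}/m$ times. At each of these points $\chi\ge-\tilde h^*(1)=\ell\delta^\gamma\ge2\varepsilon$. The Lipschitz constants of $f$ are bounded independently of $\varepsilon$, and $X$ is bounded, so $G$ and $\Delta$ can be chosen independently of $\varepsilon$.

Finally, convolve $f$ with a smooth probability density of very small support. This preserves convexity, the Lipschitz constants and the gradients at the iterates, and changes function values arbitrarily little. The run described above involves finitely many linear programs with unique solutions and finitely many strict inequalities. It is therefore unchanged, and $\chi\ge\varepsilon$ along it. ∎

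Dimensions not of the form $K\ell+2$ are covered by adding arcs of capacity zero. Theorems 1 and 3 thus determine the worst-case exponent as $\Theta(n)$ for general constraints, and as $\log n/\log(1/\rho_0)+O(1)$ for bounds.

## 6. Computational aspects

It is natural to expect that more segments would help. In the worst case they can do harm, because a fine model lets variables take short steps that are profitable separately and harmful together. We show this for the limiting model $s$.

**Theorem 4:** Replace $\tilde h$ by $s$ in Algorithm PLTR0. Let $X=[-2,2]^n$, $\ell:=\lceil2m/(m-1)\rceil$ and $K:=\lfloor(n-1)/\ell\rfloor\ge3$. For every sufficiently small $\varepsilon$ there is a convex $f$, $(n+1)$-Lipschitz in each variable, on which at least $(mn\varepsilon)^{-(K-1)}$ steps are accepted before $\chi<\varepsilon$.

Pf: Let $\theta<1$ be the least power of $m$ with $\theta\ge n\varepsilon$. Put $t_j:=\theta^j$ and $\delta:=t_{K-1}/m$. Number the variables $x_0,\dots,x_{n-1}$, and divide $x_1,\dots,x_{n-1}$ into blocks $0,\dots,K-1$ of at least $\ell$ variables each. Let $u_j$ be the sum of $x_\nu-x_0$ over the variables $x_\nu$ of block $j$, and set

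$$f:=-\varepsilon\sum_{\nu=0}^{n-1}x_\nu+\sum_{j=0}^{K-1}\max\{u_j-t_j,0\}+\max\{x_0-x_1-\delta,0\}.$$

Consider a point whose coordinates have a common value in $[0,1]$. Increasing one variable of block 0 by 1 shows that $\chi\ge\varepsilon$. For $\delta\le\alpha\le1$, the unique minimizer $d$ of $s$ in the trust region increases $x_0$ by $\delta$, and each variable of block $j$ by $\min\{\alpha,t_j\}$.

If $\alpha\ge m\delta$, let $j$ be the least index with $t_j\le\alpha$, so that $t_j\ge\theta\alpha$. After the step, $u_j\ge\ell(t_j-\delta)\ge2t_j$. Hence $h(d)\ge t_j-n\varepsilon\alpha\ge0$, and the step is rejected.

If $\alpha=\delta$, every variable increases by $\delta$, and $h(d)=s(d)=-n\varepsilon\delta$. This step is accepted for small $\varepsilon$, since $\delta=O(\varepsilon^2)$. From the origin the pattern is repeated at least $1/\delta\ge(mn\varepsilon)^{-(K-1)}$ times. ∎

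Under bound constraints, then, the exact separable model has an exponent at least linear in $n$, while its coarsest interpolant has a logarithmic one.

In all three examples the delay comes from discarding steps with a poor ratio. The averaging device familiar from parallel decomposition (see [Ferris and Mangasarian 94]) makes use of such steps, at the cost of one more function value.

**Theorem 5:** Alter Algorithm PLTR0 so that, whenever $\tilde h(d)\le-\tau\alpha_i^2$, it moves to the better of $x^i+d$ and $x^i+d/n$ and resets the radius to 1. Under the hypotheses of Theorem 1, it accepts at most

$$\frac{nm^2(4nG+2\tau)^2\,\Delta}{\tau\,\varepsilon^2}$$

steps before $\chi<\varepsilon$.

Pf: By (5), a step is accepted at a radius greater than $\alpha_\varepsilon/m$. By Lemma 1(c),

$$h(d/n)\le s(d)/n\le\tilde h(d)/n\le-\tau\alpha_\varepsilon^2/(nm^2).$$

The total decrease is at most $\Delta$. ∎

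This safeguard leaves the subproblems unchanged, so their network structure and decomposability are retained.

Two questions remain open. We have not determined the constant in the exponent $\Theta(n)$, and we have proved no upper bound for grids with more than two segments per variable.
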